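\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ex}{\operatorname{ex}}

\title{Imaging Anisotropic Conductivity from Finitely Many Internal Measurements: A Contrast Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we ask whether finitely many boundary currents, fixed in advance, determine an anisotropic conductivity from the internal potentials when only its ellipticity bounds are known. In dimension $d\ge3$ the answer depends on the contrast. Above a constant depending only on $d$, every finite family of currents fails, even for smooth media: some smooth isotropic conductivity has exactly the same potentials, current densities and power densities as infinitely many smooth anisotropic ones. For small contrast, $d(d+3)/2-1$ explicit currents determine every measurable conductivity tensor, with conditional H\"older stability. On simply connected planar domains, four explicit currents suffice at every contrast. The negative result follows from a theorem that prescribes any finite number of potentials exactly on a ball. The stability estimate gives an error bound for mixed least-squares reconstruction without a source condition.
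\end{abstract}

\section{Introduction}\label{sec:intro}
Fibrous tissues conduct electricity better in some directions than in others, so their conductivity is a matrix field. Hybrid imaging modalities seek to recover this field from quantities measured inside the body. The currents that generate the data have to be chosen before the medium is known, and only finitely many can be applied. Let $\Omega\subset\R^d$, $d\geq 2$, be a bounded connected domain with a smooth boundary and outward unit normal $\vec n$. A \emph{current} is an element $g\in H^{-1/2}(\partial\Omega)$ with zero mean. Its \emph{potential} $u(A,g)\in H^1(\Omega)$ is the solution with zero mean of
\begin{equation}\label{eqn:pde}
\left\{\begin{aligned}
-\nabla\cdot(A\nabla u)&=0,&&\mbox{in }\Omega,\\
\vec n\cdot(A\nabla u)&=g,&&\mbox{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
With $\mathcal S_d$ the space of symmetric $d\times d$ matrices and $0<c_0<c_1<\infty$, the admissible set is
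\begin{equation*}
\K=\{A\in L^\infty(\Omega;\mathcal S_d):\ c_0I\le A(x)\le c_1I\ \mbox{ a.e. in }\Omega\}.
\end{equation*}
We call $c_1/c_0$ the \emph{contrast}. The currents $g_1,\dots,g_N$ \emph{determine} $\K$ if the map $A\mapsto(u(A,g_i))_{i=1}^N$ is injective on $\K$.

The numerical recovery of $A\in\K$ from internal potentials goes back to Hoffmann and Sprekels \cite{HS} and Kohn and Lowe \cite{KL}. Deckelnick and Hinze \cite{DH} proved error estimates for finite elements, and Cen, Jin, Li and Zhou \cite{CJLZ} did so for a mixed least-squares neural network method. Both works assume a projected source condition, and the latter names the lack of conditional stability estimates as the reason. For scalar coefficients such estimates are available \cite{Ale,BCDPW}. For tensors with sufficient regularity, Bal and Uhlmann \cite{BU} obtained uniqueness and stability whenever the gradients and Hessians of the measured solutions satisfy a rank condition. There are analogous results for current densities \cite{BGM} and power densities \cite{MB}. For general tensors in dimension $d\geq3$, such conditions are achieved by Runge approximation \cite{BU,AC,Alb}. The boundary data then depend on the unknown, or on a bound for its derivatives.

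It is also known that fixed boundary data cannot guarantee pointwise nondegeneracy when $d\ge3$. Jacobians can change sign \cite{BMN,Cap}, and each of finitely many solutions can be given a critical point by a conductivity of high contrast \cite{ABD}. These examples obstruct the reconstruction formulas. They do not contradict uniqueness, since a smooth tensor is determined by its values on a dense set. Jin and Kazdan \cite{JK} showed that a Jacobian can vanish on an open set without vanishing identically, but the boundary values in their example are not prescribed. Alessandrini and Nesi \cite[Section 4]{AN15} asked whether the degenerate set can be controlled through the boundary data.

In this work we study whether \emph{any} finite family of currents determines $\K$. We prove three results.
\begin{itemize}
\item[(a)] Let $d\ge3$. There is a constant $\kappa_d$ such that no finite family of currents determines $\K$ if $c_1/c_0\ge\kappa_d$. Uniqueness fails among $C^\infty$ conductivities that are constant outside a prescribed ball, and one of them is isotropic. It fails for potentials, current densities and power densities taken together (Theorem \ref{thm:nonunique}).
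\item[(b)] Let $d\ge2$. If $c_1/c_0\le1+\epsilon_0(\Omega)$, then $d(d+3)/2-1$ explicit currents determine $\K$. No regularity is needed for uniqueness, and a bound in $H^s(\Omega)$ with any $s>0$ gives H\"older stability in $L^2(\Omega)$ (Theorem \ref{thm:stab}).
\item[(c)] If $d=2$ and $\Omega$ is simply connected, then four explicit currents determine $\K$ at every contrast (Theorem \ref{thm:plane}).
\end{itemize}
Let $\kappa_*(\Omega)$ be the supremum of the contrasts for which some finite family determines $\K$. Then
\begin{equation*}
1<\kappa_*(\Omega)\le\kappa_d<\infty\quad\mbox{for }d\ge3,
\end{equation*}
whereas $\kappa_*(\Omega)=\infty$ for simply connected planar domains. The constant $\kappa_d$ does not depend on the currents or on their number. Above it, adding measurements never removes the need for further prior information.

Result (a) is the main contribution. We prove it by making all $N$ potentials independent of $x_3,\dots,x_d$ on a ball. There are three obstacles. (i) The contrast must not grow with $N$. We shield the potentials one at a time by nested walls, built from the frequency cascade of Pli\'s \cite{Plis} and Miller \cite{Miller}. (ii) Such walls cannot be smooth. We show that unique continuation still holds through them in the inward direction. By a duality argument of Runge type, a small perturbation then produces approximately any chosen fields inside, and this property survives smoothing. (iii) Approximate degeneracy does not give nonuniqueness, and the $N$ potentials must be corrected exactly with one scalar coefficient. We solve the linearized problem explicitly and run a Newton iteration on shrinking shells. Iterations on shrinking time intervals play a similar role in bilinear control \cite{ACU}. For (b) we adapt the excess decay method of Campanato and of Avellaneda and Lin \cite{AL}, with the measured potentials in place of polynomials. For (c) we combine a blow-up argument with the Jacobian theorem of Alessandrini and Nesi \cite{AN}.

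Section \ref{sec:nonunique} contains the construction behind (a), Section \ref{sec:stab} the stability analysis, and Section \ref{sec:plane} the planar case. Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(\Omega)$, with the Frobenius product for matrices. We write $B_r(x)$ for an open ball, $B_r=B_r(0)$, $\T=\R/2\pi\mathbb Z$, and $e_1,\dots,e_d$ for the standard basis. The symmetric product $p\odot q=\frac12(pq^\top+qp^\top)$ vanishes only if $p=0$ or $q=0$. The constant $c$ may change from line to line.

\section{Nonuniqueness for large contrast}\label{sec:nonunique}
In this section $d\ge3$. We fix a ball $\omega\Subset\Omega$ and linearly independent currents $g_1,\dots,g_N$, and put $Z_j=\operatorname{span}(g_1,\dots,g_j)$, with $Z_0=\{0\}$.

\subsection{Shielding one potential}
For $p,e\in\R^n$ with $p\ne0$, the symmetric matrix
\begin{equation*}
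S(p,e)=\frac{2\,e\odot p}{|p|^2}-\frac{(e\cdot p)\,pp^\top}{|p|^4}
\end{equation*}
maps $p$ to $e$ and has operator norm at most $3|e|/|p|$. We use it to absorb small errors in the flux. The first two steps of the next proof are a self-similar version of the construction in \cite{Plis,Miller}.

\begin{lemma}\label{lem:wall}
There is $K_1=K_1(d)\ge2$ with the following property. Let $u$ be a nonconstant harmonic function on a connected open set $D'\subset\R^d$. Then there exist a smooth connected domain $D\Subset D'$ with connected boundary, a symmetric $A$ with $K_1^{-1}I\le A\le K_1I$, and a weak solution $\tilde u$ of $\nabla\cdot(A\nabla\tilde u)=0$ in $D'$ such that:
\begin{itemize}
\item[\rm(i)] $A-I$ and $\tilde u-u$ have compact support in $D'$;
\item[\rm(ii)] $A$ is smooth in $D'\setminus\overline D$;
\item[\rm(iii)] in $D$, $A=I$ and $\tilde u$ is constant.
\end{itemize}
\end{lemma}
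\begin{proof}
\emph{Step 1: doubling the frequency.} We work with $(\alpha,\beta,t)\in\T^2\times\R$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge1$. Fix a smooth $\varphi$ with $\varphi(t)=t$ for $t\le1$, $\varphi'(t)=3$ for $t\ge4$, and $0\le\varphi''<1$. Then $a_0=e^{-\varphi}$ satisfies $a_0''/a_0=(\varphi')^2-\varphi''>0$. For $\epsilon\in(0,1)$ and $T\ge5$, let
\begin{gather*}
a(t)=\chi(T-t)a_0(t),\qquad b(t)=\epsilon\chi(t)e^{-2t},\qquad m(t)=1+\chi(T-t)\big(a_0''/a_0-1\big),\\
U=a\cos\alpha+b\cos2\beta,\qquad \sigma=\big(-a''\sin\alpha,\,-\tfrac12b''\sin2\beta,\,\partial_tU\big),\qquad M_0=\operatorname{diag}(m,1,1).
\end{gather*}
Then $\nabla\cdot\sigma=0$, the matrix $M_0$ is positive definite, and
\begin{equation*}
e:=\sigma-M_0\nabla U=\big((ma-a'')\sin\alpha,\ (2b-\tfrac12b'')\sin2\beta,\ 0\big)
\end{equation*}
vanishes unless $t\in[0,1]\cup[T-1,T]$. On these two intervals $M_0\ge I$. On the first, $|e|\le c\epsilon$ and $|\nabla U|\ge \exp(-1)-c\epsilon$. On the second, $|e|\le c\exp(-3T)$ and $|\nabla U|\ge2\epsilon\exp(-2T)-c\exp(-3T)$. Choose $\epsilon$ small and then $T$ large. The matrix $M=M_0+S(\nabla U,e)$, read as $M_0$ outside the two intervals, is then smooth and uniformly positive definite, and $M\nabla U=\sigma$. Moreover $M=I$ for $t\notin(0,T)$, and with $\vartheta=\epsilon e^{-2T}<\frac12$,
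\begin{equation}\label{eqn:ends}
U=e^{-t}\cos\alpha\quad(t\le0),\qquad U=\vartheta e^{-2(t-T)}\cos2\beta\quad(t\ge T).
\end{equation}

\emph{Step 2: the cascade.} Let $t_n=2T(1-2^{-n})$. For $t_n\le t\le t_{n+1}$, take the function $\vartheta^nU$ and the matrix $M$, both evaluated at $(2^n\alpha,2^n\beta,2^n(t-t_n))$. For odd $n$, exchange the roles of the two angles. By \eqref{eqn:ends} these pieces fit together smoothly, and they match $e^{-t}\cos\alpha$ and $I$ at $t=0$. For $t\geq2T$ take $0$ and $I$. Call the resulting function and matrix $U_*$ and $M_*$. On the $n$th piece the function, its gradient and its flux are $O((2\vartheta)^n)$, so they tend to zero as $t\uparrow2T$. Hence $U_*\in C^1$ and $\nabla\cdot(M_*\nabla U_*)=0$ weakly. We add $d-3$ angles on which nothing depends, extend $M_*$ by an identity block, and write $y=(\beta,\dots)\in\T^{d-2}$.

\emph{Step 3: the case $u=x_1$.} The torus $\T^{d-2}$ embeds in $\R^{d-1}$ as a hypersurface. Take tubular coordinates $(\nu,y)$ with Jacobian $j(\nu,y)>0$ and replace $\nu$ by $\int_0^\nu j(\nu',y)\d\nu'$. This gives an embedding $\Phi:(-2\rho,2\rho)\times\T^{d-2}\to\R^{d-1}$ with unit Jacobian. For $t>-\frac12$ set
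\begin{equation*}
\Theta(\alpha,y,t)=\big(\rho e^{-t}\cos\alpha,\ \Phi(\rho e^{-t}\sin\alpha,y)\big)\in\R^d.
\end{equation*}
In these coordinates the conductivity $I$ becomes $\hat I=|\det D\Theta|\,D\Theta^{-1}D\Theta^{-\top}$. Since $|\det D\Theta|=\rho^2e^{-2t}$,
\begin{equation*}
\hat I\,\nabla(x_1\circ\Theta)=|\det D\Theta|\,D\Theta^{-1}e_1=\rho e^{-t}(-\sin\alpha,0,-\cos\alpha)=\nabla(x_1\circ\Theta).
\end{equation*}
Thus all pointwise convex combinations of $\hat I$ and $I$ give the same flux for $x_1\circ\Theta$, which equals $\rho U_*$ for $t\le0$. Using a cutoff in $t$, we pass from $\hat I$ to $I$ in $-\frac14<t<0$, and we use $M_*$ for $0\le t<2T$. Push this conductivity and $\rho U_*$ forward by $\Theta$. Extend them by $I$ and $x_1$ on the outside, and by $I$ and $0$ on
\begin{equation*}
D=\{(x_1,\Phi(s,y)):\ x_1^2+s^2<\rho^2e^{-4T},\ y\in\T^{d-2}\}.
\end{equation*}
The ellipticity bounds depend only on $d$, and they define $K_1\geq2$. By a rigid motion and a dilation, the lemma follows for every nonconstant affine function on every ball.

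\emph{Step 4: the general case.} We may assume $0\in D'$ and $p=\nabla u(0)\ne0$. Put $\ell(x)=u(0)+p\cdot x$. The field $\nabla u-p$ is divergence free and $O(|x|)$. By the Poincar\'e lemma it equals $\nabla\cdot\Psi$ near $0$, with a smooth skew-symmetric $\Psi=O(|x|^2)$. Let $\eta_r(x)=\eta(x/r)$, where $\eta$ is smooth, vanishes on $B_1$ and equals one outside $B_2$. Set
\begin{equation*}
\hat u=\ell+\eta_r(u-\ell),\qquad \hat\sigma=p+\nabla\cdot(\eta_r\Psi).
\end{equation*}
Then $\nabla\cdot\hat\sigma=0$, and both $\nabla\hat u$ and $\hat\sigma$ equal $p+O(r)$ in $B_{2r}$. For small $r$, the smooth matrix $I+S(\nabla\hat u,\hat\sigma-\nabla\hat u)$ lies between $\frac12I$ and $2I$ and maps $\nabla\hat u$ to $\hat\sigma$. It equals $I$ outside $B_{2r}$, where $\hat u=u$, and in $B_r$, where $\hat u=\ell$. Now apply Step 3 in $B_r$.
\end{proof}

\subsection{Approximate prescription of the potentials}
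Consider smooth connected domains $\omega=D_0\Supset D_1\Supset\dots\Supset D_j$ with connected boundaries. The layers $L_k=D_{k-1}\setminus\overline{D_k}$ are connected, since every component of $L_k$ meets a connected outer collar of $\partial D_k$. A bounded, uniformly elliptic $A$ is \emph{layered of depth $j$} if it is smooth in each of $L_1,\dots,L_j,D_j$, equals $I$ outside $\omega$, and equals $I$ in an inner collar of each $\partial D_k$, $0\le k\le j$.

Given such an $A$ and a ball $B\Subset D_j$, let
\begin{equation*}
X=\{\nabla v:\ v\in H^1(B),\ \nabla\cdot(A\nabla v)=0\mbox{ in }B\}.
\end{equation*}
This is a closed, infinite-dimensional subspace of $L^2(B)^d$. For $F\in X$ define $\psi_F\in H^1(\Omega)/\R$ by
\begin{equation}\label{eqn:adjoint}
(A\nabla\psi_F,\nabla\phi)=\int_BF\cdot\nabla\phi\d x,\quad\forall\phi\in H^1(\Omega).
\end{equation}
Differentiating the weak form of \eqref{eqn:pde} gives, for every bounded symmetric $H$,
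\begin{equation}\label{eqn:deriv}
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\int_BF\cdot\nabla u(A+sH,g)\d x=-(H\nabla u(A,g),\nabla\psi_F).
\end{equation}
The next lemma says that unique continuation holds from the outside in.

\begin{lemma}\label{lem:ucp}
Let $A$ be layered of depth $j$, and let $O\subset L_k$ be open and nonempty, $1\le k\le j$.
\begin{itemize}
\item[\rm(i)] If $u(A,g)$ is constant on $O$, then it is constant on $D_{k-1}$.
\item[\rm(ii)] If $F\in X$ and $\psi_F$ is constant on $O$, then $F=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\psi$ be either function. By unique continuation for smooth coefficients, $\psi$ is constant on $L_k$. In a two-sided collar of $\partial D_k$ we then have $A\nabla\psi=\nabla\psi$ a.e., because $\nabla\psi=0$ on the outer side and $A=I$ on the inner side. So $\psi$ is harmonic in this collar, and hence constant there. Repeating the argument through the remaining layers proves (i). It also shows that $\psi_F$ is constant, say zero, on $D_j\setminus\overline B$. Thus $\psi_F|_B\in H_0^1(B)$. Write $F=\nabla v$ and test \eqref{eqn:adjoint} with an extension of $v$ supported in $D_j$. This gives $\int_B|F|^2\d x=\int_BA\nabla v\cdot\nabla\psi_F\d x=0$.
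\end{proof}

Now we nest $N$ walls so that each shields exactly one more potential. The walls occupy disjoint sets, which is why the contrast does not accumulate.

\begin{lemma}\label{lem:nested}
There is a layered $A$ of depth $N$, with $K_1^{-1}I\le A\le K_1I$ and $A=I$ in $D_N$, such that for $g\in Z_N$ and $0\le j\le N$,
\begin{equation}\label{eqn:flag}
u(A,g)\mbox{ is constant on }D_j\quad\Longleftrightarrow\quad g\in Z_j.
\end{equation}
\end{lemma}
\begin{proof}
We argue by induction on the depth. For depth zero take $A=I$ and use analyticity. Suppose that depth $j-1$ has been reached, with $A=I$ in $D_{j-1}$. A potential that is constant on an open set is unaffected by changes of the conductivity in that set. Hence \eqref{eqn:flag} for the indices below $j$ survives all changes inside $D_{j-1}$.

The potential of $g_j$ is harmonic and nonconstant on $D_{j-1}$. Applying Lemma \ref{lem:wall} to it gives $D_j$ and a layered $A$ of depth $j$ such that $u(A,g)$ is constant on $D_j$ for all $g\in Z_j$. It remains to ensure that no other potential is shielded.

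Write $u_j=u(A,g_j)$. Choose a ball $O\Subset L_j$ on which $A=I$ and $\nabla u_j\ne0$, and a ball $B\Subset D_j$. Let
\begin{equation*}
\mathcal H=\{H\in C_c^\infty(O;\mathcal S_d):\ H\nabla u_j=0\}.
\end{equation*}
For $H\in\mathcal H$ with operator norm less than $\frac12$, define $T_H:Z_N\to X$ by $T_Hg=\nabla u(A+H,g)|_B$. Adding such an $H$ does not change the potentials of currents in $Z_j$. Choose $H_0$ so that $T=T_{H_0}$ has maximal rank, and replace $A$ by $A+H_0$. We claim that $\ker T=Z_j$, which gives \eqref{eqn:flag}.

Suppose that $g\in\ker T\setminus Z_j$, and write $u=u(A,g)$. For each $H\in\mathcal H$, the limit of $s^{-1}T_{H_0+sH}\,g$ as $s\to0$ lies in the range of $T$. Otherwise $T_{H_0+sH}$ would have larger rank for small $s\neq0$. By \eqref{eqn:deriv},
\begin{equation*}
(H\nabla u,\nabla\psi_F)=0,\quad\forall H\in\mathcal H,\ F\in X':=X\cap(\operatorname{ran}T)^\perp.
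\end{equation*}
Let $\pi(x)$ be the orthogonal projection onto $\nabla u_j(x)^\perp$. Taking $H=\pi H'\pi$ with arbitrary $H'\in C_c^\infty(O;\mathcal S_d)$ yields
\begin{equation}\label{eqn:tangent}
\pi\nabla u\odot\pi\nabla\psi_F=0\quad\mbox{in }O,\qquad\forall F\in X'.
\end{equation}

If a solution $w$ satisfies $\nabla w=a(x)\nabla u_j$ on a ball in $O$, then $a$ is constant there. Indeed, taking the curl shows that $\nabla a$ is parallel to $\nabla u_j$, while the equation gives $\nabla a\cdot A\nabla u_j=0$. Thus, if $\pi\nabla u$ vanished on $O$, the potential of $g-ag_j$ would be constant on $O$ for some $a\in\R$. Lemma \ref{lem:ucp}(i) would give $g-ag_j\in Z_{j-1}$, contrary to $g\notin Z_j$. So $\pi\nabla u\ne0$ on some ball $O'\subset O$. By \eqref{eqn:tangent}, $\nabla\psi_F=a(F)\nabla u_j$ on $O'$, where $a$ is a linear functional on $X'$. Since $X'$ is infinite-dimensional, $a(F)=0$ for some $F\ne0$. This contradicts Lemma \ref{lem:ucp}(ii).
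\end{proof}

Inside the last wall we place the model conductivity $\gamma_0(x)=e^{2x_1}$. For unit vectors $\theta$, the exponentials $E_\theta(x)=e^{(\theta-e_1)\cdot x}$ solve $\nabla\cdot(\gamma_0\nabla E_\theta)=0$. Let
\begin{equation*}
\mathcal V=\operatorname{span}\{E_\theta:\ \theta\in\R^d,\ |\theta|=1,\ \theta\ne e_1\}.
\end{equation*}
We also use the theorem of Marino and Spagnolo \cite{MS}: every bounded, uniformly elliptic symmetric conductivity is an $H$-limit of scalar ones, whose upper and lower bounds depend only on its ellipticity bounds and on $d$. Recall from \cite{MT} that, for fixed ellipticity bounds, $H$-convergence is local and metrizable, follows from convergence a.e., and implies weak $H^1(\Omega)$ convergence of the potentials.

\begin{lemma}\label{lem:approx}
There is $K_2=K_2(d)$ such that, after a translation and a dilation of the coordinates, $B_2\Subset\omega$ and the following holds. For all $v_1,\dots,v_N\in\mathcal V$ and $\eta>0$, there exist $s>0$ and $\gamma\in C^\infty(\overline\Omega)$ with $K_2^{-1}\le\gamma\le K_2$, $\gamma=1$ outside $\omega$, $\gamma=\gamma_0$ in $B_2$, and
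\begin{equation}\label{eqn:approx}
\|\nabla(s^{-1}u(\gamma I,g_i)-v_i)\|_{L^2(B_1)}<\eta,\quad i=1,\dots,N.
\end{equation}
\end{lemma}
\begin{proof}
Take $A$ from Lemma \ref{lem:nested} and choose coordinates with $B_3\Subset D_N$. Let $\gamma_*=e^{2\zeta x_1}$, where $\zeta\in C_c^\infty(B_3;[0,1])$ equals one on $B_2$. Replace $A$ by $\gamma_*I$ in $D_N$. The result is still layered, and the potentials $u_i=u(A,g_i)$ do not change. Take $B=B_2$. We claim that the linear map
\begin{equation*}
C_c^\infty(L_1\cup\dots\cup L_N;\mathcal S_d)\ni H\longmapsto\Big(\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\nabla u(A+sH,g_i)|_B\Big)_{i=1}^N\in X^N
\end{equation*}
has dense range. Let $(F_i)$ be orthogonal to the range. By \eqref{eqn:deriv}, $\sum_i\nabla u_i\odot\nabla\psi_{F_i}=0$ in every layer. Suppose that $j$ is the largest index with $F_j\ne0$. In $L_j$ the terms with $i<j$ vanish by \eqref{eqn:flag}, so $\nabla u_j\odot\nabla\psi_{F_j}=0$ there. By \eqref{eqn:flag} and Lemma \ref{lem:ucp}(i), $u_j$ is not constant on $L_j$. Hence $\psi_{F_j}$ is constant on a ball in $L_j$, and Lemma \ref{lem:ucp}(ii) gives $F_j=0$. This contradiction proves the claim.

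All $u_i$ are constant on $B$. We can therefore choose $H$, and then a small $s>0$, so that \eqref{eqn:approx} holds with $A_s=A+sH$ in place of $\gamma I$, and $\frac12A\le A_s\le2A$.

There is a smooth open set $O\Subset\omega\setminus\overline{B_2}$ outside which $A_s=\gamma_*I$. By the Marino--Spagnolo theorem and locality, $A_s$ is an $H$-limit of scalar conductivities that equal $\gamma_*$ outside $O$ and have bounds depending only on $d$. Each of these is an a.e.\ limit of smooth functions with the same properties, so a diagonal sequence consists of smooth functions. The potentials converge weakly in $H^1(\Omega)$. They solve one fixed smooth equation in $B_2$, so they converge strongly in $H^1(B_1)$. A late member of the sequence satisfies \eqref{eqn:approx}.
\end{proof}

\subsection{Exact prescription of the potentials}
First we solve the linearized problem. A single scalar perturbation in a shell of width $\tau$ cancels the errors of all $N$ potentials inside the shell, at a cost polynomial in $\tau^{-1}$.

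\begin{lemma}\label{lem:linear}
Let $v_1,\dots,v_N\in\mathcal V$ be linearly independent. There are constants $M>0$ and $C_m$, $m\geq0$, depending only on these functions, with the following property. Let $\frac12\le r-\tau<r\le1$, and let $z_i\in H^1(B_r)$ satisfy $\nabla\cdot(\gamma_0\nabla z_i)=0$ and $\|\nabla z_i\|_{L^2(B_r)}\le\epsilon$. Then there exist $h,w_1,\dots,w_N\in C_c^\infty(B_r)$ such that
\begin{gather*}
\nabla\cdot(\gamma_0\nabla w_i+\gamma_0h\nabla v_i)=0\ \mbox{ in }\R^d,\qquad h=0\ \mbox{ and }\ \nabla w_i=-\nabla z_i\ \mbox{ in }B_{r-\tau},\\
\|h\|_{C^m}+\|w_i\|_{C^m}\le C_m\tau^{-M-m}\epsilon,\quad m\ge0.
\end{gather*}
\end{lemma}
\begin{proof}
The vector $(v_i)$ is obtained from a vector of distinct exponentials by a matrix $\Gamma$ of full row rank. Let $\Gamma^+$ be a right inverse. It suffices to solve the problem for the exponentials with the data $\Gamma^+(z_i)$, and to multiply the resulting vector $(w_j)$ by $\Gamma$. So we may assume $v_j=E_{\theta_j}$ with distinct $\theta_j\ne e_1$. With $P_j=\Delta+2\theta_j\cdot\nabla$ and $\zeta_j=\theta_j-e_1$, we have
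\begin{equation}\label{eqn:conj}
\nabla\cdot\big(\gamma_0\nabla(v_jf)+\gamma_0h\nabla v_j\big)=\gamma_0v_j\,(P_jf+\zeta_j\cdot\nabla h).
\end{equation}

We need antiderivatives that remain solutions. Let $P=\Delta+2\theta\cdot\nabla$ with $|\theta|=1$, let $\xi\in\R^d\setminus\{0\}$, and let $\frac12\le\varrho'<\varrho\le1$. If $f$ is bounded and $Pf=0$ in $B_\varrho$, then there is $\phi$ with
\begin{equation}\label{eqn:anti}
P\phi=0\ \mbox{ and }\ \xi\cdot\nabla\phi=f\ \mbox{ in }B_{\varrho'},\qquad \sup_{B_{\varrho'}}|\phi|\le\frac{c}{|\xi|(\varrho-\varrho')}\sup_{B_\varrho}|f|.
\end{equation}
To see this, rotate and normalize so that $\xi=e_1$, and put $\phi(x)=\int_0^{x_1}f(t,x')\d t+\phi_0(x')$. Then
\begin{equation*}
P\phi=\big(\partial_1f+2(\theta\cdot e_1)f\big)(0,x')+P\phi_0.
\end{equation*}
We make the right side vanish by solving for $\phi_0$ in $\{|x'|<\varrho'\}$ with zero boundary values. The interior gradient estimate for $f$ and the maximum principle give the bound in \eqref{eqn:anti}.

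Normalize $z_j$ to have zero mean on $B_r$. By \eqref{eqn:conj}, $P_j(z_j/v_j)=0$. By interior estimates, $|z_j/v_j|\le c\tau^{-d/2}\epsilon$ on $B_{r-\tau/4}$. Apply \eqref{eqn:anti} $N$ times, each time reducing the radius by $\tau/(4N)$. This gives functions $\phi_j$ on $B_{r-\tau/2}$, bounded by $c\tau^{-N-d/2}\epsilon$, with
\begin{equation*}
P_j\phi_j=0,\qquad(\zeta_j\cdot\nabla)\prod_{k\ne j}\big(2(\theta_k-\theta_j)\cdot\nabla\big)\phi_j=z_j/v_j.
\end{equation*}
Take $\chi\in C_c^\infty(B_{r-3\tau/4})$ with $\chi=1$ on $B_{r-\tau}$ and $\|\chi\|_{C^m}\le c(m)\tau^{-m}$. Define
\begin{equation*}
\phi=\chi\sum_{j=1}^N\phi_j,\qquad h=P_1\cdots P_N\phi,\qquad w_j=-v_j\,(\zeta_j\cdot\nabla)\prod_{k\ne j}P_k\,\phi.
\end{equation*}
These operators have constant coefficients and commute. Hence $P_j(w_j/v_j)+\zeta_j\cdot\nabla h=0$, which by \eqref{eqn:conj} is the required equation. In $B_{r-\tau}$ we have $h=0$, and only $\phi_j$ contributes to $w_j$. On the kernel of $P_j$, the operator $P_k$ acts as $P_k-P_j=2(\theta_k-\theta_j)\cdot\nabla$. Therefore $w_j=-z_j$ in $B_{r-\tau}$. Interior estimates for $\phi_j$ give the $C^m$ bounds.
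\end{proof}

Now we can prescribe the potentials exactly.

\begin{theorem}\label{thm:exact}
Let $d\ge3$. There is $K=K(d)$ with the following property. Let $\omega\Subset\Omega$ be a ball, let $g_1,\dots,g_N$ be linearly independent currents, and let $v_1,\dots,v_N\in\mathcal V$ be linearly independent. Then there exist $\gamma\in C^\infty(\overline\Omega)$ with $K^{-1}\le\gamma\le K$ and $\gamma=1$ outside $\omega$, a ball $B_\rho(x_0)\subset\omega$, and constants $s>0$ and $b_i\in\R$ such that
\begin{equation*}
u(\gamma I,g_i)(x_0+\rho y)=s\,v_i(y)+b_i,\qquad|y|<\tfrac12,\quad i=1,\dots,N.
\end{equation*}
\end{theorem}
\begin{proof}
We use the coordinates of Lemma \ref{lem:approx}. Let $\gamma^{(0)}$ and $s$ be given by that lemma, with $\eta$ to be chosen below. Put $r_n=\frac12+2^{-n-1}$ and $\tau_n=r_n-r_{n+1}=2^{-n-2}$. Suppose that $\gamma^{(n)}$ has been constructed and equals $\gamma_0$ in $B_{r_n}$. Set
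\begin{equation*}
u_i^{(n)}=s^{-1}u(\gamma^{(n)}I,g_i),\qquad z_i=u_i^{(n)}-v_i,\qquad\epsilon_n=\max_i\|\nabla z_i\|_{L^2(B_{r_n})}.
\end{equation*}
Lemma \ref{lem:linear} with $(r,\tau)=(r_n,\tau_n)$ gives $h_n$ and $w_i$. Provided $|h_n|\le\frac12$, define $\gamma^{(n+1)}=\gamma^{(n)}+\gamma_0h_n$. This equals $\gamma_0$ in $B_{r_{n+1}}$.

The functions $u_i^{(n+1)}$ and $u_i^{(n)}$ carry the same current. By the equation in Lemma \ref{lem:linear}, the remainder $R_i=u_i^{(n+1)}-u_i^{(n)}-w_i$ therefore satisfies
\begin{equation*}
(\gamma^{(n+1)}\nabla R_i,\nabla\phi)=-(\gamma_0h_n\nabla(z_i+w_i),\nabla\phi),\quad\forall\phi\in H^1(\Omega).
\end{equation*}
Take $\phi=R_i$. The right side is an integral over $B_{r_n}$, where $\gamma^{(n+1)}\ge\frac12e^{-2}$. Moreover $\nabla(u_i^{(n+1)}-v_i)=\nabla R_i$ in $B_{r_{n+1}}$. Hence
\begin{equation*}
\epsilon_{n+1}\le\max_i\|\nabla R_i\|_{L^2(B_{r_n})}\le c\tau_n^{-2M-1}\epsilon_n^2\le\Lambda^{n+1}\epsilon_n^2.
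\end{equation*}
Here $\Lambda\ge2$ depends only on $v_1,\dots,v_N$, and in particular not on $\eta$, $s$ or $\gamma^{(0)}$. The numbers $q_n=\Lambda^{n+2}\epsilon_n$ satisfy $q_{n+1}\le q_n^2$, so $\epsilon_n\le(\Lambda^2\eta)^{2^n}$. For small $\eta$, induction gives $|h_n|\le\frac12$ for all $n$, and $\sum_n\|h_n\|_{C^m}<\infty$ for every $m$.

Thus $\gamma^{(n)}$ converges in $C^\infty(\overline\Omega)$ to some $\gamma$. At each point at most one $h_n$ is nonzero, so $\frac12\gamma^{(0)}\le\gamma\le\frac32\gamma^{(0)}$, and we may take $K=2K_2$. The potentials converge in $H^1(\Omega)$ and $\epsilon_n\to0$. Therefore $\nabla u(\gamma I,g_i)=s\nabla v_i$ in $B_{1/2}$.
\end{proof}

\begin{theorem}\label{thm:nonunique}
Let $d\ge3$ and $c_1/c_0\ge\kappa_d:=2K(d)^2$. For any currents $g_1,\dots,g_N$ and any ball $\omega\Subset\Omega$, there exist a ball $B\subset\omega$ and $\gamma\in C^\infty(\overline\Omega)$, constant outside $\omega$, such that the following holds. For every $\chi\in C_c^\infty(B)$ with $0\le\chi\le c_1/2$, the smooth conductivity $A_\chi=\gamma I+\chi\,e_de_d^\top$ belongs to $\K$, and
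\begin{equation*}
u(A_\chi,g_i)=u(\gamma I,g_i),\qquad A_\chi\nabla u(A_\chi,g_i)=\gamma\nabla u(\gamma I,g_i)\quad\mbox{in }\Omega,\quad i=1,\dots,N.
\end{equation*}
Consequently the power densities $A_\chi\nabla u(A_\chi,g_i)\cdot\nabla u(A_\chi,g_j)$ are also independent of $\chi$.
\end{theorem}
\begin{proof}
By linearity we may assume that the currents are linearly independent. Apply Theorem \ref{thm:exact} with $v_i=E_{\theta_i}$, where the $\theta_i\ne e_1$ are distinct unit vectors in the span of $e_1$ and $e_2$. Multiply $\gamma$ by $c_0K$. This only rescales the potentials, and it gives $c_0\le\gamma\le c_1/2$. On $B=B_{\rho/2}(x_0)$ all the potentials depend only on $x_1$ and $x_2$. Hence $(A_\chi-\gamma I)\nabla u(\gamma I,g_i)=0$ in $\Omega$, and the assertion follows from uniqueness for \eqref{eqn:pde}.
\end{proof}

\begin{remark}
Both theorems also hold for Dirichlet data. In the proofs, take boundary voltages that are linearly independent modulo constants, and use $H_0^1(\Omega)$ as the space for $\psi_F$ and for the test functions. In particular, for every finite family of voltages there is a smooth scalar conductivity, of contrast at most $K(d)^2$, for which all Jacobians formed from the solutions vanish on a common ball. So the control of the degenerate set sought in \cite[Section 4]{AN15} cannot come from the boundary data and the ellipticity bounds alone, once the contrast is large.
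\end{remark}

\section{Stability analysis for small contrast}\label{sec:stab}
In this section $d\ge2$. After scaling we assume $c_0=1$ and $c_1=1+\epsilon$ with $\epsilon\le1$. Constants depend only on $\Omega$ unless stated otherwise. Let $\PP$ be the space of harmonic polynomials of degree at most two, modulo constants, with the norm $|p|=\|\nabla p\|$. Its dimension is $d(d+3)/2-1$. The same polynomials are used in \cite{BU} for coefficients that are close to a constant in a stronger norm. Fix $A\in\K$ and write $u_p=u(A,\partial_{\vec n}p)$. The energy estimate gives
\begin{equation}\label{eqn:up}
\|\nabla(u_p-p)\|\le\epsilon|p|,\quad p\in\PP.
\end{equation}

\subsection{Local approximation by the measured potentials}
We show that the functions $u_p$ approximate every local solution to an order greater than two at every point, although $A$ is only measurable. Fix $x\in\overline\Omega$, and let $r\le1$ be small in terms of $\Omega$. Let $V_r$ consist of the functions in $H^1(\Omega)$ that vanish outside $B_r(x)$. Let $\mathcal W_r$ be the space of pairs $U=(u,g)\in H^1(\Omega)\times C^3(\partial\Omega)$ with
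\begin{equation}\label{eqn:local}
(A\nabla u,\nabla\phi)=\int_{\partial\Omega}g\phi\d S,\quad\forall\phi\in V_r.
\end{equation}
With $\|u\|_r=r^{-d/2}\|\nabla u\|_{L^2(\Omega\cap B_r(x))}$, define the size and the excess of $U$ by
\begin{equation*}
[U]_r=\|u\|_r+r^2\|g\|_{C^3},\qquad\ex_r(U)=\min_{q\in\PP}\|u-q\|_r+r^2\|g\|_{C^3}.
\end{equation*}
The space $\mathcal U=\{(u_p,\partial_{\vec n}p):p\in\PP\}$ lies in every $\mathcal W_r$, and $[\cdot]_r$ is a norm on it. For $q\in\PP$, the quantity $\|q\|_r$ is comparable to $|\nabla q(x)|+r|\nabla^2q|$. So there is $c_*\ge1$ with
\begin{equation}\label{eqn:poly}
\|q\|_{\lambda r}\ge c_*^{-1}\lambda\|q\|_r\quad(0<\lambda\le1),\qquad\|q\|_r\ge c_*^{-1}r|q|.
\end{equation}

\begin{lemma}\label{lem:onestep}
After increasing $c_*$, there is a linear map $Q_r:\mathcal W_r\to\PP$ such that for $U=(u,g)\in\mathcal W_r$ and $0<\lambda\le1$,
\begin{equation}\label{eqn:onestep}
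\|u-Q_rU\|_{\lambda r}+(\lambda r)^2\|g\|_{C^3}\le c_*\lambda^2\big(\ex_r(U)+r[U]_r\big)+c_*\epsilon\lambda^{-d/2}[U]_r.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $(h,g)$ satisfies \eqref{eqn:local} with $I$ in place of $A$. Let $T_xh\in\PP$ be the second-order Taylor polynomial of $h$ at $x$. Then
\begin{equation}\label{eqn:taylor}
\|h-T_xh\|_{\lambda r}\le c\lambda^2\big(\|h\|_r+r^2\|g\|_{C^3}\big),\quad0<\lambda\le1.
\end{equation}
Indeed, $y\mapsto r^{-1}h(x+ry)$ is harmonic with Neumann data $g_r(y)=g(x+ry)$. On a boundary chart inside the unit ball, the third derivatives of $g_r$ are at most $cr^3\|g\|_{C^3}$. The weak formulation bounds the $H^{-1/2}$ norm of $g_r$ on the chart by $c\|h\|_r$. By interpolation, its $C^3$ norm there is at most $c(\|h\|_r+r^3\|g\|_{C^3})$. The interior and boundary Schauder estimates bound the derivatives of orders one to three near $y=0$ by the same quantity. Taylor's theorem now gives \eqref{eqn:taylor} for small $\lambda$, and the bound on $T_xh$ covers the remaining $\lambda$.

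Given $U\in\mathcal W_r$, let $h\in u+V_r$ solve \eqref{eqn:local} with $I$ in place of $A$, and put $Q_rU=T_xh$. The energy estimate gives $\|u-h\|_r\le\epsilon\|u\|_r$, and hence $\|u-h\|_{\lambda r}\le\epsilon\lambda^{-d/2}\|u\|_r$. Let $q$ attain the minimum in $\ex_r(U)$. Then $\|q\|_r\le\|u\|_r$, so $r^2\|\partial_{\vec n}q\|_{C^3}\le cr\|u\|_r$ by \eqref{eqn:poly}. Applying \eqref{eqn:taylor} to the pair $(h-q,g-\partial_{\vec n}q)$ gives
\begin{equation*}
\|h-Q_rU\|_{\lambda r}\le c\lambda^2\big(\ex_r(U)+(\epsilon+r)[U]_r\big).
\end{equation*}
Since $(\lambda r)^2\|g\|_{C^3}\le\lambda^2\ex_r(U)$, the estimate \eqref{eqn:onestep} follows.
\end{proof}

\begin{lemma}\label{lem:decay}
There are $\lambda,r_0,\epsilon_0\in(0,1)$, depending only on $\Omega$, such that the following holds for $\epsilon\le\epsilon_0$. Let $x\in\overline\Omega$, let $r\le R$ be two of the radii $r_k=\lambda^kr_0$, $k\geq0$, and let $U=(u,g)\in\mathcal W_R$. Then there is $p\in\PP$ with
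\begin{equation*}
\|u-u_p\|_r\le(r/R)^{3/2}[U]_R,\qquad|p|\le cr^{-2}[U]_R.
\end{equation*}
\end{lemma}
\begin{proof}
Put $\eta=(6c_*)^{-1}$ and $\lambda=(27c_*^2)^{-2}$, and require $r_0\le\eta$ and $\epsilon_0\le\eta\lambda^{2+d/2}$. We first prove that
\begin{equation}\label{eqn:cone}
\ex_{r_k}(Y)\le\eta[Y]_{r_k},\quad\forall Y\in\mathcal U,\ k\ge0.
\end{equation}
For $Y=(u_p,\partial_{\vec n}p)$, the estimates \eqref{eqn:up} and \eqref{eqn:poly} give
\begin{equation*}
\ex_{r_0}(Y)\le(\epsilon r_0^{-d/2}+cr_0^2)|p|,\qquad[Y]_{r_0}\ge(c_*^{-1}r_0-\epsilon r_0^{-d/2})|p|.
\end{equation*}
So \eqref{eqn:cone} holds for $k=0$ if we choose first $r_0$ and then $\epsilon_0$ small. Suppose that it holds at the radius $\varrho=r_k$. Lemma \ref{lem:onestep}, with ratio $1$ and with ratio $\lambda$, gives
\begin{equation}\label{eqn:two}
\|Q_\varrho Y\|_\varrho\ge\tfrac12[Y]_\varrho,\qquad\|u_p-Q_\varrho Y\|_{\lambda\varrho}+(\lambda\varrho)^2\|\partial_{\vec n}p\|_{C^3}\le\tfrac12\lambda^2[Y]_\varrho.
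\end{equation}
Hence $\ex_{\lambda\varrho}(Y)\le\frac12\lambda^2[Y]_\varrho$, while by \eqref{eqn:poly}
\begin{equation*}
[Y]_{\lambda\varrho}\ge\tfrac12(c_*^{-1}\lambda-\lambda^2)[Y]_\varrho\ge\lambda(4c_*)^{-1}[Y]_\varrho.
\end{equation*}
Since $2c_*\lambda\le\eta$, this proves \eqref{eqn:cone} for $k+1$.

By \eqref{eqn:two}, the map $Q_\varrho:\mathcal U\to\PP$ is injective at every radius $\varrho=r_k$. It is bijective, because the dimensions agree. Given $U\in\mathcal W_\varrho$, choose $Y\in\mathcal U$ with $Q_\varrho Y=Q_\varrho U$. By \eqref{eqn:onestep} with ratio $1$ we have $\|Q_\varrho U\|_\varrho\le4c_*[U]_\varrho$, and so $[Y]_\varrho\le8c_*[U]_\varrho$. Applying \eqref{eqn:onestep} to $U-Y$ gives
\begin{equation*}
[U-Y]_{\lambda\varrho}\le3c_*\lambda^2[U-Y]_\varrho\le27c_*^2\lambda^2[U]_\varrho=\lambda^{3/2}[U]_\varrho.
\end{equation*}
We repeat this step from $\varrho=R$ down to $\lambda\varrho=r$ and add the corrections. This proves the first estimate. The correction at radius $\varrho$ comes from a polynomial $p_\varrho$ with $|p_\varrho|\le c\|\partial_{\vec n}p_\varrho\|_{C^3}\le c\varrho^{-2}[U]_R$. Summing over $\varrho$ proves the second.
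\end{proof}

\subsection{Conditional stability}
For $f\in L^2(\Omega)$ with zero mean, let $u^f(A)$ be the solution with zero mean of $(A\nabla u,\nabla\phi)=(f,\phi)$ for all $\phi\in H^1(\Omega)$. The next lemma passes from the finitely many measured potentials to all of these solutions.

\begin{lemma}\label{lem:transfer}
Let $\epsilon\le\epsilon_0$, $A,\tilde A\in\K$, and $b(u,\phi)=((\tilde A-A)\nabla u,\nabla\phi)$. Suppose that
\begin{equation}\label{eqn:res}
|b(u_p,\phi)|\le\delta\,|p|\,\|\nabla\phi\|,\quad\forall p\in\PP,\ \phi\in H^1(\Omega).
\end{equation}
Then, with $\mu=((d+7)(3d+4))^{-1}$, every $f\in L^2(\Omega)$ with zero mean satisfies
\begin{equation*}
|b(u^f(A),\phi)|\le c\delta^\mu\|f\|\,\|\nabla\phi\|,\quad\forall\phi\in H^1(\Omega).
\end{equation*}
\end{lemma}
\begin{proof}
It suffices to treat $0<\delta\le1$ and $\|f\|=\|\nabla\phi\|=1$. Subtract the mean of $\phi$ and extend it so that $\|\phi\|_{H^1(\R^d)}\le c$. Let $r\le R$ be two of the radii in Lemma \ref{lem:decay}.

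A grid of cubes of diameter $R$ cuts $\Omega$ into at most $cR^{-d}$ pieces $\Omega_k$. Choose $x_k\in\Omega_k$ and put $f_k=f1_{\Omega_k}$. Let $u_k$ solve the equation for $A$ with source $f_k$ and the constant boundary flux $\bar g_k=-|\partial\Omega|^{-1}\int_\Omega f_k\d x$. Then $\sum_k\nabla u_k=\nabla u^f(A)$. H\"older's inequality and the embedding $H^1(\Omega)\subset L^{2d/(d-1)}(\Omega)$ give
\begin{equation}\label{eqn:uk}
\|\nabla u_k\|\le cR^{1/2}\|f_k\|,\qquad|\bar g_k|\le c\|f_k\|.
\end{equation}
Let $m_k$ be the mean of $\phi$ on $B_{4R}(x_k)$. Let $\chi_k$ be a cutoff supported in that ball, with $\chi_k=1$ on $B_{3R}(x_k)$ and $|\nabla\chi_k|\le c/R$. With $\psi_k=(1-\chi_k)(\phi-m_k)$,
\begin{equation*}
b(u_k,\phi)=b(u_k,\chi_k(\phi-m_k))+b(u_k,\psi_k).
\end{equation*}
By \eqref{eqn:uk}, Poincar\'e's inequality and bounded overlap,
\begin{equation*}
\sum_k|b(u_k,\chi_k(\phi-m_k))|\le cR^{1/2}\sum_k\|f_k\|\,\|\nabla\phi\|_{L^2(B_{4R}(x_k))}\le cR^{1/2}.
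\end{equation*}

For the other terms, note that $\|\psi_k\|_{H^1(\Omega)}\le cR^{-d/2}$. Take a partition of unity $(\rho_l)$ on $\overline\Omega$, subordinate to at most $cr^{-d}$ balls $B_r(y_l)$ of bounded overlap, with $y_l\in\overline\Omega$ and $|\nabla\rho_l|\le c/r$. If $\rho_l\psi_k\ne0$, then $B_R(y_l)$ does not meet $\Omega_k$. So at the center $y_l$ the pair $(u_k,\bar g_k)$ lies in $\mathcal W_R$, and its size is at most $cR^{-d/2}\|f_k\|$. Write $u_k=(u_k-u_p)+u_p$ with $p$ from Lemma \ref{lem:decay}, and use \eqref{eqn:res}. This gives
\begin{equation*}
|b(u_k,\rho_l\psi_k)|\le c\big(r^{d/2}(r/R)^{3/2}+\delta r^{-2}\big)R^{-d/2}\|f_k\|\,\|\nabla(\rho_l\psi_k)\|.
\end{equation*}
By the Cauchy--Schwarz inequality, $\sum_l\|\nabla(\rho_l\psi_k)\|\le cr^{-1-d/2}R^{-d/2}$ and $\sum_k\|f_k\|\le cR^{-d/2}$. Altogether,
\begin{equation*}
|b(u^f(A),\phi)|\le cR^{1/2}+cR^{-3(d+1)/2}\big(r^{1/2}+\delta r^{-3-d/2}\big).
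\end{equation*}
Let $r$ and $R$ be the largest admissible radii not exceeding $r_0\delta^{2/(d+7)}$ and $r_0\delta^{2\mu}$, respectively. Then every term is at most $c\delta^\mu$.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $d\geq2$, $c_0=1$ and $c_1\le1+\epsilon_0(\Omega)$. Fix a basis $(p_i)$ of $\PP$ and let $g_i=\partial_{\vec n}p_i$, $1\le i\le d(d+3)/2-1$. For $A,\tilde A\in\K$ put
\begin{equation*}
\delta=\max_i\|u(A,g_i)-u(\tilde A,g_i)\|_{H^1(\Omega)}.
\end{equation*}
Then the following statements hold, with $\mu$ from Lemma \ref{lem:transfer}.
\begin{itemize}
\item[\rm(i)] If $\delta=0$, then $A=\tilde A$ a.e.\ in $\Omega$.
\item[\rm(ii)] $\|u^f(A)-u^f(\tilde A)\|_{H^1(\Omega)}\le c\delta^\mu\|f\|$ for every $f\in L^2(\Omega)$ with zero mean.
\item[\rm(iii)] If $0<s<\frac12$ and $\|A\|_{H^s(\Omega)},\|\tilde A\|_{H^s(\Omega)}\le M$, then $\|A-\tilde A\|\le c(1+M)\delta^{\mu s^2/2}$.
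\end{itemize}
The constants depend only on $\Omega$, the basis, and in {\rm(iii)} on $s$.
\end{theorem}
\begin{proof}
Since $b(u(A,g_i),\phi)=(\tilde A\nabla(u(A,g_i)-u(\tilde A,g_i)),\nabla\phi)$, condition \eqref{eqn:res} holds with $c\delta$ in place of $\delta$. Likewise $b(u^f(A),\phi)=(\tilde A\nabla(u^f(A)-u^f(\tilde A)),\nabla\phi)$. So (ii) follows from Lemma \ref{lem:transfer}.

For $F\in L^2(\Omega)^d$, let $w_F$ solve $(A\nabla w_F,\nabla\phi)=(F,\nabla\phi)$ for all $\phi\in H^1(\Omega)$. Put $\mathcal TF=b(w_F,\cdot)\in H^1(\Omega)'$. The operator $\mathcal T$ has norm at most one on $L^2(\Omega)^d$. By Lemma \ref{lem:transfer} with $f=-\nabla\cdot F$, its norm on $H_0^1(\Omega)^d$ is at most $c\delta^\mu$. For every polynomial $q$ we have $\mathcal T(A\nabla q)=b(q,\cdot)$. Furthermore, the symmetry of $H=\tilde A-A$ gives
\begin{equation}\label{eqn:carre}
2(H_{jk},\phi)=b(x_j,x_k\phi)+b(x_k,x_j\phi)-b(x_jx_k,\phi).
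\end{equation}
If $\delta=0$, then $\mathcal T=0$ by density, and \eqref{eqn:carre} proves (i).

For $s<\frac12$ we have $[L^2(\Omega),H_0^1(\Omega)]_s=H^s(\Omega)$ \cite{LM}. So the norm of $\mathcal T$ on $H^s(\Omega)^d$ is at most $c\delta^{\mu s}$, and \eqref{eqn:carre} gives $|(H_{jk},\phi)|\le c\|A\|_{H^s(\Omega)}\delta^{\mu s}\|\phi\|_{H^1(\Omega)}$. Interpolating with the bound $|(H_{jk},\phi)|\le c\|\phi\|$ yields
\begin{equation}\label{eqn:weak}
|(H_{jk},\phi)|\le c\|A\|_{H^s(\Omega)}^s\,\delta^{\mu s^2}\|\phi\|_{H^s(\Omega)}.
\end{equation}
Taking $\phi=H_{jk}$ proves (iii).
\end{proof}

\begin{remark}
For small contrast, these estimates replace the source condition in the analysis of the mixed least-squares method \cite{KL,CJLZ}. Let $A\in\K\cap H^s(\Omega)$ with $0<s<\frac12$, which allows jumps across Lipschitz interfaces. Suppose that $\|z_i-u(A,g_i)\|_{H^1(\Omega)}\le\delta\le1$, and consider
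\begin{equation*}
J(\tilde A,\sigma)=\sum_i\big(\|\sigma_i-\tilde A\nabla z_i\|^2+\|\nabla\cdot\sigma_i\|^2+\|\vec n\cdot\sigma_i-g_i\|_{L^2(\partial\Omega)}^2\big)+\delta\|\tilde A\|^2.
\end{equation*}
Let $\sigma_i^\dag=A\nabla u(A,g_i)$, and let $\tilde A\in\K$ and $\sigma$ satisfy $J(\tilde A,\sigma)\le J(A,\sigma^\dag)+\delta^2$. Then $\|\tilde A\|^2-\|A\|^2\le c\delta$, and the sum in $J(\tilde A,\sigma)$ is at most $c\delta$. Integration by parts gives \eqref{eqn:res} with $c\delta^{1/2}$ in place of $\delta$. The proof of \eqref{eqn:weak} used only \eqref{eqn:res} and the regularity of $A$. Hence, with $c$ depending also on $\|A\|_{H^s(\Omega)}$,
\begin{equation*}
\|A-\tilde A\|^2=\|\tilde A\|^2-\|A\|^2+2(A,A-\tilde A)\le c\delta^{\mu s^2/2}.
\end{equation*}
This applies to any discretization that attains the stated value of $J$.
\end{remark}

\section{The two-dimensional case and discussions}\label{sec:plane}
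Now let $\Omega\subset\R^2=\mathbb C$ be simply connected, and let the contrast be arbitrary. Parametrize $\partial\Omega$ counterclockwise by $t\in\T$, proportionally to arc length. Let $G$ be the span of the currents
\begin{equation}\label{eqn:four}
\cos t,\quad\sin t,\quad\cos2t,\quad\sin2t.
\end{equation}
Fix $A\in\K$, and let $\mathsf J$ be the rotation by $\pi/2$. For $g\in G$, let $u=u(A,g)$, and let $v$ be a stream function, that is, $\nabla v=\mathsf JA\nabla u$. The tangential derivative of $v$ on $\partial\Omega$ is $g$. The map $F_g=u+\mathrm iv$ is quasiregular, with distortion bounded in terms of $c_0$ and $c_1$. It is continuous on $\overline\Omega$ by the De Giorgi--Nash theorem. We use Sto\"ilow factorization and Mori's distortion theorem as in \cite{AIM}. Bounding interior behavior by the number of boundary oscillations is a classical planar device; see \cite{Ale}.

\begin{lemma}\label{lem:doubling}
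For $g\in G\setminus\{0\}$, the map $F_g$ takes each value at most twice in $\Omega$. If $B_{4r}(x)\subset\Omega$, then, with $c=c(c_0,c_1)$,
\begin{equation*}
\sup_{B_{2r}(x)}|F_g-F_g(x)|\le c\sup_{B_r(x)}|F_g-F_g(x)|.
\end{equation*}
\end{lemma}
\begin{proof}
The trace of $v$ is a nonconstant trigonometric polynomial of degree at most two. So the curve $F_g|_{\partial\Omega}$ meets each horizontal line for at most four values of $t$. Its image has empty interior, and its winding number about any other point is at most two. The map $F_g$ is open and discrete, with positive local degrees. Hence each value outside $F_g(\partial\Omega)$ has at most two preimages. The set of values with three or more preimages is open, and is therefore empty.

On the unit disc write $F_g(x+4rz)-F_g(x)=h(\chi(z))$. Here $\chi$ is a quasiconformal self-map of the disc with $\chi(0)=0$, and $h(z)=\sum_{k\ge1}a_kz^k$ is holomorphic and at most two-valent. By Mori's theorem, $\chi(B_{1/4})\supset B_a$ and $\chi(B_{1/2})\subset B_{1-a}$ for some $a=a(c_0,c_1)>0$. Cartwright's inequality for two-valent functions \cite[Chapter 2]{Hay} states that $|h(z)|\le c\max(|a_1|,|a_2|)(1-|z|)^{-4}$. Together with Cauchy's estimates it gives $\sup_{B_{1-a}}|h|\le c\sup_{B_a}|h|$, which proves the lemma.
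\end{proof}

\begin{theorem}\label{thm:plane}
Let $\Omega\subset\R^2$ be simply connected. For all $0<c_0<c_1<\infty$, the four currents \eqref{eqn:four} determine $\K$.
\end{theorem}
\begin{proof}
Let $A,\tilde A\in\K$ have the same potentials for all $g\in G$, and let $x$ be a Lebesgue point of both. For small $r$, the maps $y\mapsto F_g(x+ry)-F_g(x)$, $g\in G$, form a real vector space of dimension four. Choose a basis of it that is orthonormal in $L^2(B_1;\R^2)$. By local boundedness, Lemma \ref{lem:doubling}, and the Caccioppoli and De Giorgi estimates, these bases are bounded in $H^1$ and equicontinuous on every fixed disc as $r\to0$. Along a subsequence they converge locally uniformly, and weakly in $H^1_{\rm loc}(\R^2)$, to a basis of a four-dimensional space.

Since $x$ is a Lebesgue point, each element $u+\mathrm iv$ of this space satisfies the constant coefficient equations
\begin{equation*}
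\nabla v=\mathsf JA(x)\nabla u,\qquad\nabla\cdot(\tilde A(x)\nabla u)=0\quad\mbox{in }\R^2,
\end{equation*}
and it vanishes at the origin. By the first equation, $u+\mathrm iv/\sqrt{\det A(x)}$ is an entire function of $A(x)^{-1/2}y$. If it is nonzero, it takes each value at most twice, because three preimages would persist under locally uniform approximation. It is therefore a polynomial of degree at most two.

Since $u$ determines $v$, the functions $u$ form a space of dimension four. So they exhaust the polynomials of degree at most two with $u(0)=0$ and $\operatorname{tr}(A(x)\nabla^2u)=0$. By the second equation, $\operatorname{tr}(\tilde A(x)Q)=0$ whenever $Q\in\mathcal S_2$ and $\operatorname{tr}(A(x)Q)=0$. Thus $\tilde A=\tau A$ a.e., with a bounded scalar function $\tau$.

Let $V,\tilde V:\Omega\to\R^2$ be the pairs of stream functions for the currents $-\sin t$ and $\cos t$, taken for $A$ and $\tilde A$ respectively. We normalize them so that both have the boundary values $\frac{|\partial\Omega|}{2\pi}(\cos t,\sin t)$. Then $D\tilde V=\tau DV$ and $\tilde V-V\in H_0^1(\Omega)^2$, so
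\begin{equation*}
0=\int_\Omega\det D(\tilde V-V)\d x=\int_\Omega(\tau-1)^2\det DV\d x.
\end{equation*}
The components of $V$ solve $\nabla\cdot((\det A)^{-1}A\nabla v)=0$. The theorem of Alessandrini and Nesi \cite{AN} applies to any pair of solutions of a planar equation with a bounded measurable, symmetric and uniformly elliptic coefficient. It states that the Jacobian is positive a.e.\ if the boundary values form a sense-preserving homeomorphism onto a convex curve. Hence $\det DV>0$ a.e., and $\tau=1$ a.e.
\end{proof}

Theorems \ref{thm:nonunique}, \ref{thm:stab} and \ref{thm:plane} show that the threshold $\kappa_*(\Omega)$ is nontrivial for $d\ge3$ and infinite for simply connected planar domains. They do not give its value for $d\geq3$. The ball on which uniqueness fails may be very small, and its size depends on the currents. We do not claim that the H\"older exponents, or the numbers of currents in the two positive results, are optimal.

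\end{document}
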